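\documentclass[manuscript,nonacm]{acmart}

\newcommand{\FV}{\mathcal{FV}}
\newcommand{\lft}{\mathit{left}}
\newcommand{\rgt}{\mathit{right}}
\newtheorem{convention}{Convention}

\begin{document}

\title[Project or Sink]{Project or Sink: A Short Proof that Anti-unification
over the Simply-Typed Lambda Calculus is Nullary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anti-unification asks for the most specific terms having two given terms as
instances. Cerna and Buran showed that, for simply-typed $\lambda$-terms modulo
$\alpha\beta\eta$ with capture-avoiding substitutions, the problem is
\textit{nullary}, both for unrestricted generalizations and for
\textit{superpatterns}. We give a short proof of both statements, valid over any
signature and any nonempty set of base types. One explicit construction turns
every generalization of $\lambda x,y.x$ and $\lambda x,y.y$ into a strictly more
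specific one, and strictness is read off from the depth of a bound variable.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Anti-unification} goes back to Plotkin and
Reynolds~\cite{Plotkin,Reynolds}, who showed that two first-order terms always
have a least general generalization. Its higher-order forms serve, among other
purposes, to generalize proofs~\cite{Pfenning}; see~\cite{Survey} for an
overview. Over simply-typed $\lambda$-terms, least general generalizations still
exist if one admits only patterns~\cite{BKLV}, or certain wider classes of terms
in which free variables are never nested~\cite{CK19}.

Cerna and Buran~\cite{CB} showed that nesting destroys this property: a minimal
complete set of generalizations may fail to exist, even within the small
extension of patterns that they call superpatterns. Theirs is the only earlier
proof we know of. It restricts attention to \textit{pattern-derived}
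generalizations, eliminates variables one at a time until the term is
\textit{tight}, forms a \textit{pseudo-pattern}, \textit{lifts} it when a
superpattern is required, and ends with a case analysis that counts occurrences
of variables.

In this paper, we give a direct proof. It keeps two ideas from~\cite{CB}: a
fresh binary variable $Y$ can choose between the two generalizing substitutions,
and $Y$ can then be nested inside itself. The choice is the usual conditional on
Church booleans. In~\cite{CB} it is applied to one variable. We apply it to all
relevant variables at once, in the manner of L\"owenheim's formula in Boolean
unification (see~\cite{MN}), and this makes tightness unnecessary. We then nest
$Y$ as deeply as the bound variable $x$ lies in the original generalization. Now
a substitution either maps $Y$ to a projection, which collapses the whole term,
or sinks $x$ too deep for the original to be recovered. Filling the spare
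arguments of $Y$ with a dummy variable lets the same construction serve for
superpatterns, without lifting. Finally, our input terms contain no constants,
so there is no need to single out pattern-derived generalizations.

\section{Preliminaries}

We work in the setting of~\cite{CB}, but use none of its results. Simple types
are built from a nonempty set of base types. The \emph{target} of a type
$\gamma_1\to\cdots\to\gamma_m\to\gamma$, where $\gamma$ is a base type and
$m\geq 0$, is $\gamma$; the target of a symbol is that of its type. The set
$\Lambda$ consists of the well-typed $\lambda$-terms over \emph{free} variables
$X,Y,\ldots$, \emph{bound} variables $x,y,\ldots$, and the constants of a
signature $\Sigma$. We write $\FV(e)$ for the set of free variables of $e$, and
$\overline{z}$ for a possibly empty list of bound variables.

Equality is modulo $\alpha\beta\eta$. Every term has a unique $\eta$-long
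$\beta$-normal form, and normalization introduces no new constants or free
variables~\cite{BDS}. Subterms and occurrences refer to this form. A normal term
of base type $\gamma$ has the shape $\mathsf{h}(e_1,\ldots,e_m)$, where the
\emph{head} $\mathsf{h}$ is a variable or constant of target $\gamma$. The
\emph{depth} of an occurrence is its distance from the root of the term tree, in
which $e_1,\ldots,e_m$ are the children of $\mathsf{h}$, and $e$ is the child of
$\lambda z$ in $\lambda z.e$.

\emph{Substitutions} replace finitely many free variables by terms of the same
types. They are written postfix and avoid capture. Thus, when applied to the
body of $\lambda x,y.e$, a substitution inserts only terms in which $x$ and $y$
do not occur. A head that is not in the domain of a substitution remains the
head after its application.

We write $g\leq h$ if $g\sigma=h$ for some $\sigma$, and $g<h$ if moreover
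$h\not\leq g$. Let $\mathcal{L}\subseteq\Lambda$, and let $s,t$ be closed terms
of the same type. An \emph{$\mathcal{L}$-generalization} of $s\triangleq t$ is a
term $g\in\mathcal{L}$ with $g\leq s$ and $g\leq t$. A set $C$ of
$\mathcal{L}$-generalizations is \emph{complete} if every
$\mathcal{L}$-generalization has an instance in $C$, and \emph{minimal} if
distinct members of $C$ are $\leq$-incomparable. We call
$\mathcal{L}$-anti-unification \emph{nullary} if some problem $s\triangleq t$
has no minimal complete set.

\section{Results}

Fix a base type $\alpha$. The signature is arbitrary; in particular, we do not
need the assumption of~\cite{CB} that every type has a constant. Besides
$\Lambda$, we treat the following fragment.

\begin{definition}[Superpatterns~\cite{CB}]
\label{def:sp}
A term is a \emph{superpattern} if, whenever one of its subterms has
$\eta$-normal form $X(e_1,\ldots,e_m)$ with $X$ free, each $e_j$ is a bound
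variable or a free variable applied to zero or more arguments, and those $e_j$
that are bound variables are pairwise distinct. The superpatterns form the set
$\Lambda_{sp}$.
\end{definition}

Our problem is $\pi_1\triangleq\pi_2$, where
\[
\pi_1=\lambda x,y.x \qquad\text{and}\qquad \pi_2=\lambda x,y.y
\]
have type $\alpha\to\alpha\to\alpha$. Let $d(e)$ be the least depth of an
occurrence of $x$ in $e$, or $\infty$ if there is none.

\begin{convention}
\label{conv}
Throughout, $g=\lambda x,y.r$ is a $\Lambda$-generalization of
$\pi_1\triangleq\pi_2$, and $n=d(r)$. We pick free variables
$Y:\alpha\to\alpha\to\alpha$ and $K:\alpha$ outside $\FV(g)$, and
\emph{witnesses} $\sigma_1,\sigma_2$ with $g\sigma_i=\pi_i$. After composing the
witnesses with a renaming, we may assume that, for $X\in\FV(g)$, the terms
$X\sigma_i$ contain no variable from $\FV(g)\cup\{Y\}$.
\end{convention}

Since $r\sigma_1=x$ and $r\sigma_2=y$ have different heads, the head of $r$ is a
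free variable. Since $\sigma_1$ cannot introduce $x$, it occurs in $r$. Hence
$1\leq n<\infty$.

\subsection{Refinements over Simply-typed Lambda Terms}

We let $Y$ choose between the witnesses, and then pad its arguments.

\begin{definition}
\label{def:ref}
Let $A$ be the set of free variables of $g$ with target $\alpha$. Write
$\lft(e)=Y(e,K)$ and $\rgt(e)=Y(K,e)$, with exponents denoting iteration. The
\emph{refinement} of $g$ is $g^*=g\theta\mu$, where
\begin{align*}
\theta&=\bigl\{X\mapsto\lambda\overline{z}.\,
   Y\bigl((X\sigma_1)(\overline{z}),(X\sigma_2)(\overline{z})\bigr)
   \bigm| X\in A\bigr\},\\
\mu&=\bigl\{Y\mapsto\lambda u,v.\,Y\bigl(\lft^n(u),\rgt^n(v)\bigr)\bigr\}.
\end{align*}
\end{definition}

The head of $r$ belongs to $A$, so there are terms $a,b$ of type $\alpha$ with
\begin{equation}
\label{eq:shape}
g^*=\lambda x,y.\,Y\bigl(\lft^n(a),\rgt^n(b)\bigr).
\end{equation}

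\begin{example}
For $g=\lambda x,y.Z(x,y)$ and $Z\sigma_i=\pi_i$, we have $n=1$,
$g\theta=\lambda x,y.Y(x,y)$, and $g^*=\lambda x,y.Y(Y(x,K),Y(K,y))$.
\end{example}

\begin{lemma}
\label{lem:project}
For every substitution $\rho$ and $i\in\{1,2\}$, if $Y\rho=\pi_i$, then
$g^*\rho=\pi_i$. In particular, $g^*$ is a $\Lambda$-generalization of
$\pi_1\triangleq\pi_2$.
\end{lemma}
\begin{proof}
For $X\in A$ we have $X\theta\{Y\mapsto\pi_i\}=X\sigma_i$. Thus
$g_i=g\theta\{Y\mapsto\pi_i\}$ is obtained from $g$ by applying $\sigma_i$ to
the variables in $A$ only. Applying $\sigma_i$ to the remaining variables of $g$
turns $g_i$ into $\pi_i$. None of these variables has target $\alpha$, so this
step does not change the head of the body of $g_i$. That head is therefore
already $x$ (if $i=1$) or $y$ (if $i=2$), which means that $g_i=\pi_i$.

If $Y\rho=\pi_i$, then $Y\mu\rho=\pi_i$, because in the body of $Y\mu$ following
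first arguments leads to $u$ and following second arguments leads to $v$. Hence
$\mu\rho=\{Y\mapsto\pi_i\}\rho$, and $g^*\rho=g_i\rho=\pi_i$.
\end{proof}

\subsection{Refinements over the Superpattern Fragment}

For superpatterns, only the choice of witnesses needs attention.

\begin{lemma}
\label{lem:sp}
If $g\in\Lambda_{sp}$, then the witnesses can be chosen so that
$g^*\in\Lambda_{sp}$.
\end{lemma}
\begin{proof}
The head of $r$ is a free variable, so Definition~\ref{def:sp}, applied from the
root downwards, shows that $g$ contains no constants. In the terms $X\sigma_i$,
replace all constants and free variables that have target $\alpha$ by terms
$\lambda\overline{z}.K$ of the same types. Such a replacement preserves
equality, and neither $g$ nor $\pi_i$ contains a constant, so the new
substitutions are again witnesses as in Convention~\ref{conv}.

Now $Y$ and $K$ are the only constants or free variables of target $\alpha$ that
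can occur in $g\theta$. The body of $g\theta$ has type $\alpha$, as do the
arguments of $Y$. By induction, the body is therefore generated by the grammar
\[
e::=x\mid y\mid K\mid Y(e,e).
\]
Applying $\mu$ turns each $Y(e_1,e_2)$ into
$Y(\lft^n(e_1\mu),\rgt^n(e_2\mu))$. The result is still generated by the
grammar and, as $n\geq1$, every occurrence of $Y$ in it has an argument headed
by $Y$ or $K$. So every argument has a permitted form, and no occurrence of $Y$
has two bound variables as its arguments. Hence $g^*\in\Lambda_{sp}$.
\end{proof}

\subsection{Nullarity}

It remains to see that $g$ cannot be recovered from its refinement.

\begin{lemma}
\label{lem:sink}
For every choice of witnesses, $g<g^*$.
\end{lemma}
\begin{proof}
By construction, $g\leq g^*$. Suppose that $g^*\rho=g$, and write
$Y\rho=\lambda u,v.p$. As $g$ is neither $\pi_1$ nor $\pi_2$,
Lemma~\ref{lem:project} shows that $p$ is neither $u$ nor $v$. So $u$ and $v$
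can occur in $p$ only as leaves of depth at least $1$. For terms $e_1,e_2$ of
type $\alpha$, the normal form of $Y(e_1,e_2)\rho$ is obtained by putting the
normal forms of $e_1\rho$ and $e_2\rho$ at these leaves; no redex arises, since
$\alpha$ is a base type. Moreover, $x$ occurs neither in $p$ nor in $K\rho$.
Therefore
\[
d\bigl(Y(e_1,e_2)\rho\bigr)\geq 1+\min\{d(e_1\rho),d(e_2\rho)\}
\qquad\text{and}\qquad d(K\rho)=\infty .
\]
It follows that $d(\lft^n(a)\rho)\geq n$ and $d(\rgt^n(b)\rho)\geq n$.
By~\eqref{eq:shape}, $d(r)\geq n+1$, which contradicts $n=d(r)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\mathcal{L}\in\{\Lambda,\Lambda_{sp}\}$. For every
$\mathcal{L}$-generalization $g$ of $\pi_1\triangleq\pi_2$, there is an
$\mathcal{L}$-generalization $g^*$ with $g<g^*$. Consequently,
$\mathcal{L}$-anti-unification is nullary.
\end{theorem}
\begin{proof}
The first claim combines Lemmas~\ref{lem:project}, \ref{lem:sp},
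and~\ref{lem:sink}. Let $C$ be a complete set for $\pi_1\triangleq\pi_2$. It has
a member $g$, since $\lambda x,y.Z(x,y)$ is an $\mathcal{L}$-generalization. By
completeness, $g<g^*\leq h$ for some $h\in C$. Then $g<h$, so $C$ is not
minimal.
\end{proof}

The particular problem used in~\cite{CB} is covered as well.

\begin{corollary}
Let $\mathcal{L}\in\{\Lambda,\Lambda_{sp}\}$, and let $f\in\Sigma$ have type
$\alpha\to\alpha$. Then $\lambda x,y.f(x)\triangleq\lambda x,y.f(y)$ has no
minimal complete set of $\mathcal{L}$-generalizations.
\end{corollary}
\begin{proof}
The map $\lambda x,y.e\mapsto\lambda x,y.f(e)$ preserves and reflects both
$\leq$ and membership in $\mathcal{L}$. A complete set contains an instance of
$\lambda x,y.f(Z(x,y))$, which has the form $\lambda x,y.f(r)$. Applying
Theorem~\ref{thm:main} to $\lambda x,y.r$ and putting $f$ back gives a strictly
more specific $\mathcal{L}$-generalization. As before, the set is not minimal.
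\end{proof}

\section{Conclusion}

Nullarity for $\Lambda$ and for $\Lambda_{sp}$ follows from one construction and
one depth estimate, and it already holds in the pure calculus with a single base
type. The construction relies on repeated occurrences of $Y$. It therefore does
not address the linear variants that were left open in~\cite{CB}.

\end{document}
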